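\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rnd}{\mathrm{rd}}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\reset}{\mathsf{reset}}

\begin{document}

\title[The Quantitative $\mu$-Calculus with Discounts and Linear Terms]
{Model Checking the Quantitative $\mu$-Calculus with Discounts and
Linear Terms on Initialised Linear Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

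\begin{abstract}
Fischer and Kaiser proved that values of the quantitative $\mu$-calculus on
initialised linear hybrid systems can be approximated in \textsc{8EXPTIME}.
Their logic has no discount factors, and its atoms are predicates and single
variables. We extend their theorem to formulae with discount factors at
most~$1$ and with \emph{tame} linear terms as atoms. A term is tame if, in
every location, its coefficients weighted by the rates either have one sign or
form a multiple of a difference of two clocks. For rational data we decide
whether the value is infinite, and otherwise approximate it, in
\textsc{EXPTIME}. Variables and delays need not be bounded. Both restrictions
are sharp: adding to this logic any one non-tame coefficient vector, or any
one discount factor above~$1$, makes approximation impossible, even when all
variables are clocks.
\end{abstract}

\maketitle

\section{Introduction}

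Many questions about a hybrid system ask for a number. One may want to know
how far apart two events can lie, how large the sum of two loads can become,
or which reward a controller can secure when later rewards count for less.
The quantitative $\mu$-calculus of Fischer, Gr\"adel and Kaiser \cite{FGK10},
which builds on \cite{AFS04}, is designed for such questions. Its formulae take
real values, and it has a \emph{discount} operator $d\cdot\varphi$ that
multiplies a value by a constant.

Fischer and Kaiser \cite{FK12} brought this logic to initialised linear hybrid
systems. They showed that one can decide whether a formula has an infinite
value, and otherwise approximate the value, in \textsc{8EXPTIME}. Their version
of the logic has no arithmetic beyond negation: the discount operator is
absent, and a formula can read only one variable at a time. We determine which
discounts and which linear terms can be added. The theorem survives for all
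discount factors at most $1$, together with a class of terms that we call tame,
and it then holds with a single exponential bound. It fails as soon as any
further factor or coefficient vector is admitted.

When values are bounded, discounting makes the distant future negligible. This
is the setting of the discounted logics in \cite{AHM03} and, for timed
automata, in \cite{HMP05}. In a hybrid system the variables are unbounded, so
a long wait can make up for any number of discounts, and further discounts can
in turn cancel the wait. The counter parity games of \cite{BKL12}, on which
\cite{FK12} relies, have affine updates over the natural numbers and do not
provide factors below $1$. Weighted timed games are a related model in which
the payoff is a cost accumulated along the play. Their values cannot be
approximated when weights of both signs are allowed \cite{GO24}, while
approximation is possible for time-bounded games \cite{VO26}. We assume no
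bound on time, and we allow arbitrary nesting of fixed points.

Our algorithm works with the \emph{gaps} between the moments at which the
variables were last reset. First, a Muller game decides which large gaps can
be turned into a large payoff despite discounting. It follows the known idea
of replacing boundedness by an $\omega$-regular condition
\cite{CL08,BKL12,Boj15}, but here both players carry an obligation. Second, we
show that gaps above an exponential bound may be treated as infinite, at a
small relative error. This bound does not depend on the payoffs, which is what
allows us to stop a play after exponentially many discounts.

\textbf{Organisation.}
Section~\ref{sec:logic} defines the systems and the logic and states the
results. Section~\ref{sec:gap} reduces model checking to gap games. The two
steps just described are carried out in Sections~\ref{sec:large}
and~\ref{sec:round}. Section~\ref{sec:limits} proves the negative results, and
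Section~\ref{sec:concl} assembles the algorithm along the following chain.
\[
 \K,\varphi \leadsto \text{gap game} \leadsto \text{truncated game}
 \leadsto \text{finite rounded game} \leadsto \text{value}.
\]

\section{Hybrid Systems and Discounted Logics}\label{sec:logic}

We use the systems of \cite{FK12}. Let $\R_\infty=\R\cup\{\pm\infty\}$. All
finite constants in systems and formulae are rational and written in binary.

\begin{defi}
A \emph{linear hybrid system} $\K$ with variables $y_1,\dots,y_M$ consists of a
finite directed graph of \emph{locations}, one of which is initial, finitely
many predicates $P$ mapping locations to $\R_\infty$, a \emph{rate}
$\delta_i(v)$ for each variable $y_i$ and location $v$, and a finite set of
labels $(I,\overline C,R)$ on each edge. Here $I\subseteq[0,\infty)$ and
$C_1,\dots,C_M\subseteq\R$ are intervals, and $R\subseteq\{1,\dots,M\}$.
The system is \emph{initialised} if $\delta_i(v)\ne\delta_i(w)$ implies
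$i\in R$ for every label of an edge $(v,w)$.
\end{defi}

A \emph{state} is a pair $(v,\overline y)$ with $\overline y\in\R^M$. It has
$(w,\overline y')$ as a successor if, for some label $(I,\overline C,R)$ of the
edge $(v,w)$ and some delay $t\in I$, we have $y_i\in C_i$ for all $i$,
$y_i'=0$ for $i\in R$, and $y_i'=y_i+\delta_i(v)t$ for $i\notin R$. In the
initial state all variables are $0$. A \emph{clock} is a variable whose rate is
$1$ everywhere.

\subsection{Discounts and Linear Terms}

\begin{defi}
Formulae are generated by
\[
 \varphi ::= P \mid \theta \mid X \mid \neg\varphi \mid \varphi\wedge\varphi
 \mid \varphi\vee\varphi \mid \Diamond\varphi \mid \Box\varphi
 \mid d\cdot\varphi \mid \mu X.\varphi \mid \nu X.\varphi ,
\]
where $\theta=c_0+\sum_i c_iy_i$ is a \emph{term}, $d>0$ is a \emph{discount
factor}, and each bound variable $X$ lies under an even number of negations
within its binder.
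\end{defi}

A formula denotes a function from states to $\R_\infty$. Predicates and terms
are evaluated in the current state. Negation changes the sign, $\wedge$ and
$\vee$ are minimum and maximum, and $d\cdot{}$ is multiplication by $d$. The
operators $\Diamond$ and $\Box$ take the supremum and infimum over all
successors, and $\mu$ and $\nu$ take least and greatest fixed points in the
pointwise order. We write $\sem\varphi^\K$ for the value of a closed formula in
the initial state. The logic of \cite{FK12} is the fragment without discounts
in which every term is a variable.

\begin{defi}
A vector is \emph{tame} if all its entries are nonnegative, or all are
nonpositive, or it has exactly two nonzero entries and their sum is $0$.
A term $c_0+\sum_i c_iy_i$ is \emph{tame in $\K$} if
$(c_1\delta_1(v),\dots,c_M\delta_M(v))$ is tame for every location $v$.
A formula is \emph{tame in $\K$} if all its terms are, and all its discount
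factors are at most $1$.
\end{defi}

Every formula of the logic of \cite{FK12} is tame in every system. For clocks,
the terms $y_1+3y_2-5$ and $y_1-y_2$ are tame, while $y_1-2y_2$ and
$y_1+y_2-y_3$ are not.

\begin{exa}
Consider one location with a loop that allows every delay and does not reset
the clock $y$. Then
\[
 \sem{\Diamond\,\nu X.(y\wedge\tfrac12\cdot X)}^\K=0
 \qquad\text{and}\qquad
 \sem{\nu X.(\Diamond y\wedge\tfrac12\cdot X)}^\K=\infty .
\]
The formulae differ in whether the wait comes before or after the discounts.
If the fixed point in the first one is replaced by any finite approximant, the
value becomes $\infty$. So finite unfolding does not approximate discounted
formulae.
\end{exa}

Our main result is the following.

\begin{thm}\label{thm:main}
Given an initialised linear hybrid system $\K$, a closed formula $\varphi$ that
is tame in $\K$, and an integer $n>0$ in binary, one can decide in
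\textsc{EXPTIME} whether $\sem\varphi^\K$ is $\infty$, $-\infty$ or finite. In
the last case one can compute, in exponential time, a number $r\in\Q$ with
$|\sem\varphi^\K-r|<\frac1n$.
\end{thm}

The complexity class is optimal. Countdown games are \textsc{EXPTIME}-complete
\cite{JSL08}, and they are reachability games on systems with one clock and
fixed delays. The next theorem shows that the definition of tameness cannot be
relaxed.

\begin{thm}\label{thm:limits}
For each of the following classes of formulae, no algorithm approximates
$\sem\varphi^\K$ to a given precision, even if all variables of $\K$ are clocks
and the value is known to be finite.
\begin{enumerate}
\item For any fixed non-tame $a\in\Q^m$: formulae without discounts whose terms
 have the form $a_1y_{j_1}+\dots+a_my_{j_m}$ with distinct variables.
\item Formulae whose terms are variables and whose only discount factor is $2$.
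\item For any fixed rational $d>1$: formulae whose terms are variables and
 whose discount factors lie in $(0,1]\cup\{d\}$.
\end{enumerate}
\end{thm}

In the proof of Theorem~\ref{thm:main}, $L$ denotes the length of the input
$(\K,\varphi,n)$, and \emph{exponential} means at most $2^{\mathrm{poly}(L)}$.
We assume $M\geq1$ and put $\varepsilon=\frac1{8n}$.

\section{Gap Games}\label{sec:gap}

In this section we pass from formulae to games and then remove continuous time.

\subsection{Model-Checking Games}

A \emph{quantitative parity game} is played on a possibly infinite graph. Each
position belongs to Player~0 (she) or Player~1 (he) and has one of finitely
many priorities. Edges carry positive discounts, equal to $1$ unless stated
otherwise, and terminal positions carry payoffs in $[0,\infty]$. Throughout,
$D$ denotes the product of the discounts seen so far in a play. The outcome of
a finite play is $D$ times the final payoff. The outcome of an infinite play is
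$\infty$ if the least priority seen infinitely often is even, and $0$
otherwise. Player~0 maximises the outcome and Player~1 minimises it.

The model-checking game of a negation-free formula has as positions the pairs
of a subformula and a state. Player~0 chooses at $\vee$ and $\Diamond$, and
Player~1 at $\wedge$ and $\Box$. If there is no successor state, the payoff is
$0$ at $\Diamond$ and $\infty$ at $\Box$. The move from $d\cdot\psi$ to $\psi$
has discount $d$, and an atom pays its value. Fixed points are unfolded, with
the usual priorities: even for $\nu$, odd for $\mu$, and smaller for outer
variables.

\begin{thm}[\cite{FGK10}]\label{thm:fgk}
Quantitative parity games are determined. On any transition system, if a closed
negation-free formula with atoms valued in $[0,\infty]$ is evaluated in the
lattice $[0,\infty]$, then its value is the value of its model-checking game.
\end{thm}

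To apply this, write $z^+=\max(z,0)$. The map $z\mapsto z^+$ from $\R_\infty$
to $[0,\infty]$ preserves all suprema and infima and commutes with
multiplication by $d>0$. By induction on formulae and on ordinal approximants,
it therefore commutes with all operators except negation. Now push the
negations of $\varphi$ to the atoms, using
$\neg(d\cdot\psi)=d\cdot\neg\psi$, and replace each literal by its positive
part. The model-checking game of the result has value $(\sem\varphi^\K)^+$.
Since
\begin{equation}\label{eq:parts}
 \sem\varphi^\K=(\sem\varphi^\K)^+-(\sem{\neg\varphi}^\K)^+ ,
\end{equation}
it suffices to treat positive parts.

\subsection{From Variables to Gaps}

Sort $M$ integer-valued clocks from the oldest to the youngest, as
$k_{(1)}\ge\dots\ge k_{(M)}$, and put $k_{(M+1)}=0$. Their \emph{gaps} are the
numbers $g_p=k_{(p)}-k_{(p+1)}$. The next definition describes how the gaps
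change when one time unit passes or the $p$-th oldest clock is reset.

\begin{defi}
A \emph{gap game} is given by a finite graph whose positions have owners and
priorities. Its states are pairs $(v,g)$ of a position and a vector $g\in\N^M$.
Each edge either does nothing, or applies a discount $d<1$, or performs one of
the actions
\begin{align*}
 \tick &: g\mapsto(g_1,\dots,g_{M-1},g_M+1),\\
 \reset_p &: g\mapsto(g_1,\dots,g_{p-2},\,g_{p-1}+g_p,\,g_{p+1},\dots,g_M,0)
 \qquad(1\le p\le M),
\end{align*}
where $\reset_1$ discards $g_1$. A terminal position $v$ has the payoff
\[
 f_v(g)=\Big(\beta_v+\sum_p\alpha_{v,p}\,g_p\Big)^+,
 \qquad \alpha_{v,p}\in\Q_{\ge0},\quad \beta_v\in\Q\cup\{\infty\}.
\]
\end{defi}

This defines a quantitative parity game on the states. We write $\val(v,g)$ for
its value at a state, and $\val\,\G$ for the value of a gap game $\G$ at its
initial position with $g=0$. The available moves do not depend on $g$, so a
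strategy can be viewed as a strategy on the finite graph. In particular,
$\val(v,g)$ is monotone in $g$.

We say that an action \emph{shifts} the index $p$ if it is $\reset_q$ with
$q\le p$. It then replaces $g_p$ by $g_{p+1}$, or by $0$ if $p=M$. An action
\emph{feeds} $p$ if it is $\reset_{p+1}$, or if $p=M$ and it is $\tick$. It
then adds $g_{p+1}$, respectively $1$, to $g_p$. No other action changes $g_p$.

\begin{lem}\label{lem:discrete}
For $\K,\varphi,n$ as in Theorem~\ref{thm:main}, one can construct in
exponential time a gap game $\G$ such that $\val\,\G$ and $(\sem\varphi^\K)^+$
are both infinite or differ by at most $\varepsilon$. The game has $M$ gaps and
$O(L)$ priorities, its discounts occur in $\varphi$, and its constants have
polynomial length.
\end{lem}

\begin{proof}
We start from the model-checking game for $(\sem\varphi^\K)^+$. Let $x_i$ be
the time since the last reset of $y_i$, or since the start. As $\K$ is
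initialised, $y_i=\delta_i(v)x_i$ holds whenever a run is in location $v$. So
the constraints become interval constraints on the clocks $x_i$, and every term
or negated term becomes $b+\sum_i a_ix_i$ with $a$ tame.

Choose $h>0$, the inverse of an exponential integer, such that all finite
endpoints of these constraints and of the delay intervals are multiples of $h$,
and $h\sum_i|a_i|\le\varepsilon$ for all the vectors $a$. Let $c\geq h$ be an
exponential multiple of $h$ that bounds these endpoints. A tick occurs whenever
the total elapsed time reaches a new multiple of $h$. If $k_i$ is the number of
ticks since the last reset of $x_i$, then $|x_i-hk_i|<h$. We replace $x_i$ by
$hk_i$ in all payoffs. Since $D\le1$, this changes every finite outcome by at
most $\varepsilon$ and preserves infinite outcomes.

Let $z$ be the elapsed time modulo $h$. We use the region equivalence of
\cite{AD94} on $(\overline x,z)$, with unit $h$ and bound $c$. It has
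exponentially many classes, and their successors are computable in exponential
time. Its basic property is that a delay from one valuation can be matched from
any equivalent valuation so that the results are equivalent. Apply this
property with an extra clock that starts at $0$ and measures the delay, and
with arbitrarily large bounds for this clock and for $z$. It follows that
equivalent states can match each other's moves with the same label, the same
number $k$ of ticks, and equivalent targets. Moreover, increasing a delay $t>c$
by $h$ adds one tick and changes neither the admissible labels nor the target
region. Hence the moves available with $k$ ticks are the same for all
$k\ge k_0:=c/h+2$.

The positions of $\G$ consist of a subformula, a location, a region, and the
order in which the clocks were last reset. A move with $k<k_0$ ticks becomes a
path of $k$ ticks followed by one reset edge for each clock that is reset. The
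moves with at least $k_0$ ticks become such a path with $k_0$ ticks and an
additional tick loop before the resets. The new positions belong to the moving
player. They get a priority that is larger than all old ones and is losing for
that player. Staying in the loop forever thus gives that player the worst
outcome, so strategies transfer in both directions and the value is preserved.

It remains to check the form of the payoffs. Listing the entries of $a$ in the
current order of the clocks, we have
\[
 b+h\sum_i a_ik_i=b+h\sum_p\big(a_{(1)}+\dots+a_{(p)}\big)\,g_p .
\]
In any order, the partial sums of a tame vector are all nonnegative or all
nonpositive. In the first case the payoff has the required form. In the second
case its positive part depends only on the numbers $\min(g_p,C_0)$, for an
exponential integer $C_0$. These numbers can be maintained in the position,
which makes the payoff a constant.
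\end{proof}

We fix this game $\G$. Let $d_{\min}$ and $d_{\max}$ be its least and greatest
discount below $1$, both taken to be $\frac12$ if there is none. Note that
$1/(1-d_{\max})$ is exponential.

\section{Large Gaps}\label{sec:large}

In this section we determine how the value behaves when some gaps tend to
infinity. Let $\N_\omega=\N\cup\{\omega\}$, where $\omega$ is larger than all
integers and absorbs addition. We extend every monotone function
$f:\N^M\to[0,\infty]$ to $\N_\omega^M$ by
\[
 f(g)=\sup\{f(g'):g'\in\N^M,\ g'\le g\}.
\]
This applies in particular to $\val(v,\cdot)$. For $g\in\N_\omega^M$, let
$A(g)=\{p:g_p=\omega\}$, and let $\|g\|$ be the maximum of $1$ and the finite
entries of $g$.

\begin{prop}\label{prop:large}
One can compute in exponential time a set $U$ of pairs $(v,A)$, with
$A\subseteq\{1,\dots,M\}$, and an exponential number $B$ such that the
following holds for all $v$ and all $g\in\N_\omega^M$. If $(v,A(g))\in U$, then
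$\val(v,g)=\infty$. Otherwise $\val(v,g)\le B\|g\|$.
\end{prop}

The set $U$ will be the winning region of Player~0 in the following finite game.

\begin{defi}
The \emph{marking game} has positions $(v,A)$, where $A$ is the set of
\emph{marked} indices. A round has three stages.
\begin{enumerate}
\item The owner of $v$ chooses an edge. Under a reset the marks travel with the
 gaps: a sum of two gaps is marked if one of them was, and the new last gap is
 unmarked.
\item Player~1 \emph{flags} any set of indices, and these become marked.
\item Player~0 removes any set of marks.
\end{enumerate}
A round \emph{renews} $p$ if $p$ is flagged in it or is fed a marked gap.
At a terminal position $v$, Player~0 wins if and only if $\beta_v=\infty$ or
$\alpha_{v,p}>0$ for some marked $p$. In an infinite play:
\begin{itemize}
\item Player~1 is \emph{at fault} if there are finitely many discounts and
 infinitely many ticks, and some $p$ is fed infinitely often but is shifted and
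 flagged only finitely often.
\item Player~0 is \emph{at fault} if there are infinitely many discounts and,
 from some round on, some $p$ stays marked without being shifted or renewed.
\end{itemize}
At most one player is at fault, and that player loses. If neither is, Player~0
wins if and only if the least priority seen infinitely often is even.
\end{defi}

Intuitively, Player~1 must keep admitting that a growing gap is large, and
Player~0 must admit that discounts eventually wear out an old gap.

The winner of an infinite play depends only on which of $O(L)$ kinds of events
occur infinitely often. By the latest appearance record construction
\cite{GH82,Tho97}, a finite Muller game with $\kappa$ colours reduces to a
parity game that is larger by a factor $2^{O(\kappa\log\kappa)}$ and has
$O(\kappa)$ priorities, and the winner has a strategy with
$2^{O(\kappa\log\kappa)}$ memory states. So $U$ is computable in exponential
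time. Let $Z$ be an exponential bound on the number of pairs of a position and
a memory state. Among any $Z+1$ rounds of a play that follows such a strategy,
two end in the same pair. The segment between them can be repeated forever
without departing from the strategy. We call this \emph{pumping}.

\begin{lem}\label{lem:zero}
If Player~0 wins the marking game from $(v,A)$, then $\val(v,g)=\infty$ for all
$g\in\N_\omega^M$ with $A(g)=A$.
\end{lem}

\begin{proof}
Fix $K>0$, and start $\G$ at $v$ with finite gaps such that $g_p\ge K$ for all
$p\in A$. Player~0 follows her finite-memory winning strategy. She pretends
that Player~1 flags, in each round, exactly those $p$ with $Dg_p\ge K$.

Then Player~1 is never at fault. Indeed, suppose that $p$ is no longer shifted
and is fed infinitely often. The unit added by a later tick reaches $g_p$ after
at most $M$ feeds of $p$. So infinitely many ticks make $g_p$ tend to infinity,
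and if $D$ is eventually constant, $p$ is flagged infinitely often. Consequently
every infinite play satisfies the parity condition and has outcome $\infty$.

For finite plays we show, by downward induction on $p$, that between rounds
\begin{equation}\label{eq:marked}
 p\text{ marked}\ \Longrightarrow\ Dg_p\ge K\,d_{\min}^{\,(M-p+1)Z}.
\end{equation}
Go back to the end of the last round that shifted or renewed $p$, or to the
start if there is none. An index can become marked only in such a round, so $p$
has been marked ever since. At that moment, $p$ was initially marked, or had
just been flagged, or had just received the marked gap $g_{p+1}$. In each case
$Dg_p\ge Kd_{\min}^{(M-p)Z}$. Since then $g_p$ has not decreased. Also, at most
$Z$ discounts have occurred, since otherwise pumping would give a play in which
Player~0 is at fault. This proves \eqref{eq:marked}.

A play that ends in $w$ therefore has outcome $\infty$, or outcome at least
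$\alpha_{w,p}Kd_{\min}^{MZ}-|\beta_w|$ for some $\alpha_{w,p}>0$. These bounds
tend to infinity with $K$.
\end{proof}

\begin{lem}\label{lem:one}
There is an exponential number $B$ such that, if Player~1 wins the marking game
from $(v,A)$, then $\val(v,g)\le B\|g\|$ for all $g\in\N_\omega^M$ with
$A(g)=A$.
\end{lem}

\begin{proof}
Let $b\ge1$, and start $\G$ at $v$ with any finite gaps such that $g_p\le b$
for all $p\notin A$. Put
\[
 W=\frac{MZ}{1-d_{\max}},\qquad b_p=b\,(3W)^{M+1-p}\quad(1\le p\le M+1).
\]
Player~1 follows his finite-memory winning strategy. He pretends that Player~0
removes the mark of $p$ exactly when $Dg_p\le2Wb_{p+1}$.

We first bound the growth between discounts. In a segment with no discount, in
which $p$ is neither shifted nor flagged, $g_p$ increases at most $MZ$ times.
To see this, note that between the ends of the $i$-th and the $(i+M)$-th
increasing round there is a tick. For $p=M$ this is clear. For $p<M$, after $M$
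feeds with no tick between them all gaps beyond $p$ are $0$. Given $MZ+1$
increases, we could therefore pump a segment that contains a tick and a feed of
$p$. Player~1 would be at fault in the resulting play.

Next we show, by downward induction on $p$, that between rounds
\begin{equation}\label{eq:unmarked}
 p\text{ unmarked}\ \Longrightarrow\ Dg_p\le b_p .
\end{equation}
Consider a segment in which $p$ is neither shifted nor renewed. Each increase
of $g_p$ in it comes from a tick or from an unmarked gap $g_{p+1}$, so it adds
at most $b_{p+1}$ to $Dg_p$. Suppose the segment starts with $Dg_p=u$ and
contains $j$ discounts. Summing over its discount-free parts, we find that it
ends with
\begin{equation}\label{eq:decay}
 Dg_p\le d_{\max}^{\,j}\,u+MZb_{p+1}\sum_{i\ge0}d_{\max}^{\,i}
 =d_{\max}^{\,j}\,u+Wb_{p+1}.
\end{equation}
Now let $p$ be unmarked. Go back to the end of the last round in which $p$ was
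shifted or its mark was removed, or to the start if there is none. From then on
$p$ has been unmarked and has not been renewed. At that moment, the mark had
just been removed, or $g_p$ had just been replaced by an unmarked gap or by
$0$, or $p$ was initially unmarked. In each case $Dg_p\le2Wb_{p+1}$. So
\eqref{eq:decay} gives $Dg_p\le3Wb_{p+1}=b_p$, which proves
\eqref{eq:unmarked}.

Inequality \eqref{eq:decay} also shows that Player~0 is never at fault. If $p$
is no longer shifted or renewed and infinitely many discounts occur, then
eventually $Dg_p\le2Wb_{p+1}$, and the mark is removed. Hence every infinite
play has outcome $0$. If a play ends in $w$, then $\beta_w$ is finite and all
$p$ with $\alpha_{w,p}>0$ are unmarked. By \eqref{eq:unmarked} the outcome is
at most $Bb$, where $B$ bounds $|\beta_w|+(3W)^M\sum_p\alpha_{w,p}$ for all
terminal $w$ with $\beta_w$ finite.
\end{proof}

As the marking game is determined, the two lemmas prove
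Proposition~\ref{prop:large}.

\section{Rounded Games}\label{sec:round}

We would like to stop a play after $k$ discounts and then consult
Proposition~\ref{prop:large}. For this, the finite gaps must be much smaller
than $d_{\max}^{-k}$. Yet a direct finite representation of the stopped game
would have to count gaps up to at least that size, because its payoffs are
discounted. We avoid this circularity by proving a bound that depends on the
graph and not on the payoffs.

In this section, $\HH$ is a gap game with $N$ positions and no discounts, in
which the payoffs $f_v:\N^M\to[0,\infty]$ are \emph{arbitrary} monotone
functions. Plays start with $g=0$.

\subsection{Rounding the Gaps}

Fix an integer $s\ge1$. A number is \emph{round} if it equals $j2^e$ with
integers $0\le j\le2s$ and $e\ge0$. Let $\rnd(a)$ be the least round number
that is at least $a$, and let $\rnd(\omega)=\omega$. The function $\rnd$ is
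monotone, and $a\le\rnd(a)\le\lambda a$ for $a\in\N$, where
$\lambda=1+\frac1s$.

\begin{defi}
In the \emph{rounded game}, the action $\reset_p$ first applies $\rnd$ to each
of $g_p,\dots,g_M$ and then acts as before.
\end{defi}

A gap is rounded only when its content moves to a smaller index. For this
reason the error stays small however long the play is.

\begin{lem}\label{lem:error}
If a path leads to the gaps $g$ in $\HH$ and to $\tilde g$ in the rounded game,
then $g_p\le\tilde g_p\le\lambda^{M-p}g_p$ for all $p$.
\end{lem}

\begin{proof}
Ticks preserve the inequalities. Under a reset, an entry $\tilde g_p$ is
unchanged, is set to $0$, or is replaced or increased by
$\rnd(\tilde g_{p+1})$. The entry $g_p$ undergoes the same change with
$g_{p+1}$ in place of $\rnd(\tilde g_{p+1})$, and by induction
$g_{p+1}\le\rnd(\tilde g_{p+1})\le\lambda^{M-p}g_{p+1}$.
\end{proof}

\subsection{Making the Game Finite}

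Put
\[
 Y=2NsM,\qquad J=Y^{15M},\qquad Q_p=J^{M+1-p}\quad(1\le p\le M+1).
\]

\begin{defi}
For $1\le p\le M+1$, let $\HH^p$ be the rounded game with gaps in $\N_\omega$
in which, after each move, every $g_q$ with $q\ge p$ and $g_q>Q_q$ is replaced
by $\omega$. The payoffs are extended as in Section~\ref{sec:large}.
\end{defi}

Thus $\HH^{M+1}$ is the rounded game, while $\HH^1$ has finitely many reachable
states.

\begin{prop}\label{prop:cap}
The games $\HH^1,\dots,\HH^{M+1}$ have the same value.
\end{prop}

\begin{proof}
Let $1\le p\le M$. By monotonicity, $\val\,\HH^p\ge\val\,\HH^{p+1}$. For the
converse, let $0\le\rho<\val\,\HH^p$, and let $\sigma$ be a strategy of
Player~0 in $\HH^p$ all of whose outcomes exceed $\rho$. We construct such a
strategy in $\HH^{p+1}$.

By Dickson's lemma, each upward-closed set $\{g\in\N^M:f_v(g)>\rho\}$ has
finitely many minimal elements. So there is an integer $K$ such that, for all
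terminal $v$ and all $g\in\N_\omega^M$,
\begin{equation}\label{eq:dickson}
 f_v(g)>\rho\ \Longrightarrow\ f_v(\min(g,K))>\rho ,
\end{equation}
where the minimum is taken entrywise. We need no bound on $K$.

\emph{The strategy.} Alongside the real play in $\HH^{p+1}$, with gaps $g$,
Player~0 keeps an imagined play in $\HH^p$, with gaps $g'$. She chooses her
moves by applying $\sigma$ to the imagined play, and she appends every real
move to it. The moves that shift $p$ divide both plays into \emph{phases}.
Whenever a move feeds $p$ a nonzero amount, she attaches a \emph{signature} to
the new end of the imagined play. It consists of the position, the gaps
$g'_{p+1},\dots,g'_M$, and the least priority seen so far in the phase. (The
last component is a device familiar from pushdown games \cite{Wal01}.) If now
$g_p<K$ and the same signature occurs earlier in the current imagined phase,
she cuts the imagined play back to that earlier occurrence.

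\emph{The number of signatures.} After a feed of $p$, each gap beyond $p$ is
$\omega$ or a round number at most $Q_1$. There are at most
\[
 (2s+1)(\log_2Q_1+1)+1\le105\,Y^3\le Y^{10}
\]
such values, since $\log_2 Q_1\leq 15M^2Y$ and $Y\ge2$. The number $S$ of
signatures is thus at most $N^2Y^{10M}$, and $2(S+2)\le J$.

\emph{The invariant.} We claim that at all times the two plays are in the same
position, have seen the same least priority in the current phase, and satisfy
\[
 g_q=g'_q\quad(q>p),\qquad g_q\ge\min(g'_q,K)\quad(q\le p).
\]
A cut preserves this. It leaves the signature unchanged, the gaps before $p$
are constant within a phase, and $g'_p$ can only decrease. Under a move, the
gaps beyond $p$ evolve in the same way in both games and independently of the
other gaps. The inequalities are preserved by rounding and by addition.

It remains to exclude that $g'_p$ overflows $Q_p$ in a move after which
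$g_p<K$. In this situation $g_p<K$ has held throughout the phase. So the
signatures in the imagined phase before this move are distinct, and $g'_p$ is
the sum of its value at the start of the phase and at most $S+1$ nonzero
amounts. Each of these summands also went into $g_p$, so it is finite, and
hence at most $2Q_{p+1}$. Therefore $g'_p\le2(S+2)Q_{p+1}\le Q_p$, and no
overflow occurs.

\emph{The outcome.} If the real play ends in $v$, so does the imagined one, and
$f_v(g')>\rho$. The invariant and \eqref{eq:dickson} give $f_v(g)>\rho$.
Suppose the real play is infinite. Every cut comes with an increase of $g_p$ to
a value below $K$, so each phase has at most $K$ cuts. The imagined plays
therefore converge to an infinite play consistent with $\sigma$, whose outcome
must be $\infty$. If there are infinitely many phases, corresponding phases of
the two plays have the same least priority. Otherwise the plays have a common
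tail. In both cases the real play has outcome $\infty$ as well.
\end{proof}

\section{Beyond Tame Formulae}\label{sec:limits}

In this section we prove Theorem~\ref{thm:limits}. We reduce from the halting
problem for deterministic two-counter machines started with zero counters,
which is undecidable \cite{Min67}. An instruction either increments a counter,
or tests it for zero and decrements it if it is positive. We use predicates
with values $\pm\infty$ as Boolean predicates. In both reductions the value can
be confined to $[-1,1]$ by a conjunction and a disjunction with constant
predicates.

\subsection{Non-Tame Terms}

Additive clock constraints are known to make reachability in timed automata
undecidable \cite{AD94,BD00}. To exclude approximation we also need every error
in the simulation to have a fixed minimal size. We achieve this by using
integer time and large clock values.

\begin{lem}\label{lem:terms}
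Fix a non-tame $a\in\Q^m$. From a two-counter machine one can compute a system
$\K$ with clocks only and a formula $\varphi$ as in
Theorem~\ref{thm:limits}(1) such that $\sem\varphi^\K\ge0$ if the machine
halts, and $\sem\varphi^\K\le-1$ otherwise.
\end{lem}

\begin{proof}
We provide $m$ spare clocks that are reset on every transition, and we keep two
copies of every other clock. This lets us substitute $0$ for any argument of
the term and use one clock for two arguments. The vector $a$ has entries of
both signs. If two entries of opposite sign differ in absolute value, we keep
just these two. Otherwise all nonzero entries have the same absolute value and
there are at least three of them. We then keep one entry of one sign and two of
the other, and we use the same clock for the latter two. Either way we obtain,
for any clocks $x$ and $y$, a term $\theta_{x,y}$ with value $\pm(px-qy)$,
where $0<p<q$ are fixed rationals.

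All transitions will have the same delay $\tau$, chosen so that $p\tau$ and
$q\tau$ are positive integers. So $\theta_{x,y}$ is always an integer. We count
time in units of $\tau$. The system \emph{records} a moment by resetting a
clock reserved for it. It \emph{tests} $\theta_{x,y}=0$ by entering a location
where a predicate $T_{x,y}$ holds. Let $\gamma=1-p/q\in(0,1)$, and write
$u*w=(1-\gamma)u+\gamma w$. If $x$ and $y$ record the moments $u$ and $v$, then
the test succeeds at time $w$ if and only if $v=u*w$.

This gives a test for the equality of two adjacent intervals $[u,v]$ and
$[v,w]$. The system guesses and records three further moments $u',w',z$, and
tests
\[
 u'=u*v,\qquad w'=v*w,\qquad z=u'*w',\qquad z=u*w
\]
at the times $v$, $w$, $w'$ and $w$, respectively. Since
\[
 u*w-(u*v)*(v*w)=\gamma(1-\gamma)(u-2v+w),
\]
the four tests can succeed only if the intervals have equal length. Conversely,
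suppose both have length $\ell$, a multiple of the denominator of $\gamma$.
Then $u'=u+\gamma\ell$, $w'=v+\gamma\ell$ and $z=u+2\gamma\ell$ are integer
moments. They precede the tests in which they are read, and they pass them.

Let $e$ be six times the denominator of $\gamma$. A run is a sequence of
blocks, and a block of length $e\,2^{c_1}3^{c_2}$ stands for the counter values
$c_1,c_2$. The first block has length $e$. The finite control counts the length
of each block modulo $6e$, which tells it which counters are zero. It thus
knows the next step of the machine, and the factor $j/6$, with
$j\in\{2,3,6,12,18\}$, by which the length has to change. To enforce this
factor, the system guesses a division of the block into $6$ parts and a
division of the next block into $j$ parts. It tests all adjacent pairs among
these $6+j$ parts for equality. Two consecutive blocks involve boundedly many
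recorded moments, so finitely many clocks suffice, and the finite control can
ensure that every moment is recorded before it is read. Let $H$ hold when a
halting configuration has been reached and its tests have been performed.

Some run reaches $H$ with all tests successful if and only if the machine halts.
A failed test has $|\theta_{x,y}|\ge1$. Hence we can take
\[
 \varphi=\mu X.\Big((H\vee\Diamond X)\wedge\bigwedge_{x,y}
 \big(\neg T_{x,y}\vee(\theta_{x,y}\wedge\neg\theta_{x,y})\big)\Big).\qedhere
\]
\end{proof}

\subsection{Factors above One}

Payoffs that are monotone in the gaps test only lower bounds. We therefore
store each counter together with its negative, in the spirit of the
undecidability proofs for monotone and multidimensional games in
\cite{ABO08,Vel15}. Values are kept in clocks by a variant of the wrapping
technique of \cite{HKPV98}.

\begin{lem}\label{lem:double}
Let
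\[
 \chi=\nu X.\big((P_0\wedge\Diamond X)\vee(P_1\wedge\Box X)\vee(P_2\wedge y_0)
 \vee(P_3\wedge2\cdot\Diamond X)\big).
\]
From a two-counter machine one can compute a system $\K$ with ten clocks
$y_0,\dots,y_9$ such that $\sem\chi^\K\le\frac14$ if the machine halts, and
$\sem\chi^\K\ge\frac12$ otherwise.
\end{lem}

\begin{proof}
The predicates $P_0,\dots,P_3$ will partition the locations. By
Theorem~\ref{thm:fgk}, $(\sem\chi^\K)^+$ is then the value of the following
game on $\K$. Player~0 moves at $P_0$ and $P_3$, and Player~1 moves at $P_1$.
A move from $P_3$ doubles $D$. At $P_2$ the play ends with outcome $Dy_0$.
Infinite plays have outcome $\infty$, and if Player~0 cannot move the outcome
is $0$.

\emph{Points on a circle.} At total time $T$, the clock $y_i$ with $i\ge1$
represents the point $T-y_i$ of the circle $\R/\mathbb Z$. Delays do not move
this point. To \emph{visit} it, Player~0 chooses a delay in $[0,1)$ and must
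then take a transition with delay $0$ that requires $y_i\in\{0,1,\dots,12\}$
and resets $y_i$. As long as $y_i\le12$, exactly one delay allows this, and no
point moves. We use three operations.
\begin{itemize}
\item Player~0 \emph{picks} a point by choosing a delay in $[0,1)$ and
 resetting its clock.
\item A point is \emph{copied} by visiting it and resetting a second clock at
 the same time.
\item To \emph{measure}, we visit a point $u$ and reset $y_0$, then visit a
 point $z$, and then a point $w$. Afterwards $y_0<1$ holds if and only if $z$
 lies on the closed arc from $u$ to $w$. In that case $y_0$ is the length of
 this arc.
\end{itemize}
Each operation lasts less than $3$ time units. Before each one we visit all
nine points in a fixed order, so their clocks never exceed $12$.

Eight of the points are the ends of four arcs $A_1^+,A_1^-,A_2^+,A_2^-$, which
may overlap. An initial delay of $\frac12$ with four resets gives all of them
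length $\frac12$. To \emph{halve} an arc, Player~0 picks the ninth point, and
she is stuck unless it lies on the arc. Player~1 then chooses which end of the
arc is replaced by this point.

\emph{The simulation.} In each step of the machine, $D$ is doubled once and
each arc is halved once, with two exceptions. If the counter $c_i$ is
incremented, then $A_i^-$ is halved twice and $A_i^+$ is not halved. If $c_i$
is decremented, it is the other way round. Before a step that tests $c_i$,
Player~0 announces whether $c_i$ is zero or positive, and Player~1 may accept
or challenge. A challenge of ``zero'' ends the play with outcome $D|A_i^-|$.
A challenge of ``positive'' halves $A_i^+$ once more and ends the play with
outcome $D|A_i^+|$. In the halting state Player~0 is stuck.

If the machine does not halt, Player~0 announces truthfully and always picks
midpoints. Then $D|A_i^\pm|=\frac12\,2^{\pm c_i}$ between steps, so every
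outcome is at least $\frac12$. If the machine halts, Player~1 always keeps a
shorter part and challenges the first false announcement. Until then,
$D|A_i^\pm|\le\frac12\,2^{\pm c_i}$ between steps. So a challenge yields at
most $\frac14$, and without one the play reaches the halting state and
yields~$0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
By Lemmas~\ref{lem:terms} and~\ref{lem:double}, approximation within
$\frac1{10}$ in case (1) or (2) would decide the halting problem. For (3),
choose $j$ with $d^j\ge2$. The factor $2$ is obtained by applying $d$ exactly
$j$ times and then the factor $2/d^j\le1$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We can now combine Sections~\ref{sec:gap} to~\ref{sec:round}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct the game $\G$ of Lemma~\ref{lem:discrete}, with initial position
$v_0$, and compute $U$ and $B$ by Proposition~\ref{prop:large}. If
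$(v_0,\emptyset)\in U$, then $\val\,\G=\infty$. Otherwise $\val\,\G\le B$, and
we approximate this value as follows.

\emph{Truncation.} For $k\geq1$, let $\HH_k$ be the game that follows $\G$ but
counts in its position how often each discount has occurred, instead of
applying it. A terminal position $v$ of $\G$ pays $Df_v(g)$. After the $k$-th
discount the play is stopped, with payoff $D\,\val(v,g)$ for the current state
$(v,g)$. Either player can continue a stopped play in $\G$ with an almost
optimal strategy, so $\val\,\HH_k=\val\,\G$. The game $\HH_k$ has monotone
payoffs, no discounts, and at most $(k+1)^L$ times as many positions as $\G$.

\emph{Rounding.} Let $C$ be an exponential bound on the finite numbers
$|\beta_v|$, and let $\Lambda=(1+\frac1s)^M$. If $g'\le\Lambda g$, then
\[
 f_v(g')\le\Lambda f_v(g)+(\Lambda-1)C .
\]
All actions of $\G$ preserve the relation $g'\le\Lambda g$, and $D\le1$. So the
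same inequality holds for the outcome of every play, hence for
$\val(v,\cdot)$, and hence for all payoffs of $\HH_k$. Choose an exponential
$s$, independent of $k$, with $(\Lambda-1)(B+C)\le\varepsilon$.
Lemma~\ref{lem:error} and Proposition~\ref{prop:cap} give
\[
 \val\,\G\le\val\,\HH_k^1\le\Lambda\,\val\,\G+(\Lambda-1)C
 \le\val\,\G+\varepsilon .
\]

\emph{The stopped plays.} All finite gaps in $\HH_k^1$ are at most $Q_1$. By
Proposition~\ref{prop:large}, a play stopped in $(v,g)$ pays $\infty$ if
$(v,A(g))\in U$, and otherwise it pays at most $d_{\max}^{\,k}BQ_1$. We have
$\log Q_1\le\mathrm{poly}(L)\cdot\log(k+1)$, and $1/(1-d_{\max})$ is
exponential. Hence there is an exponential $k$ with
$d_{\max}^{\,k}BQ_1\le\varepsilon$. For this $k$ we replace the finite payoffs
of stopped plays by $0$, which lowers the value by at most $\varepsilon$.

\emph{Solving the finite game.} The resulting game has exponentially many states
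and $O(L)$ priorities. Its payoffs are explicit: each is $\infty$ or a rational
of exponential length. Its value is $0$, $\infty$ or one of these payoffs. For
each positive candidate, whether Player~0 can secure it is an ordinary parity
game, solvable in time $m^{O(L)}$ for $m$ states. So the value is computable in
exponential time, and it is within $\varepsilon$ of $\val\,\G$.

We have thus decided whether $(\sem\varphi^\K)^+$ is infinite, and otherwise
computed it within $2\varepsilon$. We do the same for $\neg\varphi$, which is
also tame. By \eqref{eq:parts}, this decides whether $\sem\varphi^\K$ is
$\infty$ or $-\infty$, and otherwise determines it within
$4\varepsilon<\frac1n$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:limits} identify a maximal choice of
discount factors and coefficient vectors for which the approximation theorem of
Fischer and Kaiser holds. Two related questions are not settled here.
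(1) Can values still be approximated if the logic has an operator $\varphi+c$
that may occur inside fixed points? The passage to positive parts in
Section~\ref{sec:gap} does not apply to it.
(2) What happens if the only discount is one non-integer factor above $1$, such
as $\frac32$? Our reduction for such a factor uses a factor below $1$ as well.

\end{document}
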